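# The Sinkhorn Loss Gradient via a Comparison of Two Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based learning with the Sinkhorn loss requires its derivative with respect to the cost matrix. The main theorem of Yin, Qiu and Wang (2025) gives this derivative in closed form. Their proof, like the other derivations known to us, first differentiates the optimal plan or the dual variables. We give a short elementary proof that differentiates neither. Comparing the optimal plans of two cost matrices yields an exact expression for the Taylor remainder of the loss. The scalar mean value theorem and the Cauchy–Schwarz inequality then show that this remainder is quadratic. Differentiability and the formula are thus proved together, without the implicit function theorem. The argument covers the full theorem and adds an explicit error bound for perturbations of every size.

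## 1 Introduction

The Sinkhorn loss (Cuturi, 2013) is the transport cost of the entropically regularized optimal plan between two discrete measures. Yin et al. (2025) construct Wasserstein coresets by gradient descent on this loss. Moving the coreset points changes the cost matrix $M$, so their method rests on their Theorem 4.1:

$$
\nabla_M S_\lambda=T^*+\lambda(s_u\oplus s_v-M)\odot T^*.
$$

Here $T^*$ is the optimal plan, and the vectors $s_u,s_v$ come from one linear system, whose matrix $D$ the theorem asserts to be positive definite. The loss omits the entropy term and is therefore not the optimal value of the regularized problem. The envelope theorem does not apply, and the movement of $T^*$ must be accounted for. Earlier work does this in three ways.

The first is *dual implicit differentiation*. Luise et al. (2018) apply the implicit function theorem to the dual optimality conditions to differentiate the loss in the marginals, and Yin et al. (2025) do the same for the cost. The latter proof bounds the eigenvalues of the dual Hessian, inverts that Hessian in blocks, and assembles the result with Kronecker product identities.

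The second is *primal implicit differentiation*. Eisenberger et al. (2022) differentiate the Karush–Kuhn–Tucker (KKT) system for a general loss of the plan. The formula above also follows from their Algorithm 1 and Theorem 4 by the product rule. The most compact treatment we know is in Dong et al. (2026, Section 3), who show that the KKT matrix is nonsingular, apply the implicit function theorem, and eliminate the multipliers to obtain the Jacobian of the plan.

The third is *differentiation of Sinkhorn's iteration*. Pauwels & Vaiter (2023) prove that the derivatives of the iterates converge to the derivative of the plan. This answers a broader question and takes a spectral analysis of the iteration map.

In this paper we start from the claimed gradient and estimate its error directly. The contributions are as follows.

(i) We prove Theorem 4.1 of Yin et al. (2025) in full, including differentiability and the positive definiteness of $D$. The only input from optimal transport is the exponential form of $T^*$, which is already part of the theorem's statement and which we also prove.

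(ii) The same proof gives a global quadratic bound on the remainder. A short additional argument makes the constant independent of the marginals and of the conditioning of $D$.

Two ingredients are known. Solving a single linear system for $s_u,s_v$ is the usual adjoint step of back-propagation, as in Eisenberger et al. (2022). Bounding the symmetrized relative entropy of two plans by the change in cost is a stability argument found in Eckstein & Nutz (2022, Lemma 4.5 and Proposition 3.12). We need only a weak form of that bound and prove it in one line. What we have not found in earlier work is the identity (8) below, which shows that this same relative entropy controls the entire Taylor remainder.

Section 2 fixes the notation, and Section 3 presents the idea and the theorem. Section 4 gives two by-products that the main proof does not use. All proofs are in Appendix A, and the main one is Section A.2.

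## 2 Background

Fix $\lambda>0$ and probability vectors $a\in\mathbb R^n$, $b\in\mathbb R^m$ with positive entries. Positivity is implicit in the original theorem, whose statement involves $a^{-1}$ and a plan with positive entries. The cost $M$ may be any real $n\times m$ matrix, and we do not assume $n\ge m$.

We follow the notation of Yin et al. (2025). A tilde deletes the last entry of a vector or the last column of a matrix, so objects such as $\tilde b$ are empty when $m=1$. The product $\odot$, the inverse $a^{-1}$ and the logarithm act entrywise. We write $(u\oplus v)_{ij}=u_i+v_j$ and $\mathrm e_\lambda[A]_{ij}=e^{\lambda A_{ij}}$. The inner product $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ has norm $\|\cdot\|_F$, and $\|A\|_\infty=\max_{i,j}|A_{ij}|$.

Let $\Pi(a,b)$ be the set of nonnegative matrices with row sums $a$ and column sums $b$. The Sinkhorn plan and the Sinkhorn loss are

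$$
T(M)=\operatorname*{argmin}_{P\in\Pi(a,b)}\Big\{\langle P,M\rangle+\lambda^{-1}\sum_{i,j}P_{ij}(\log P_{ij}-1)\Big\},
\qquad S_\lambda(M)=\langle T(M),M\rangle. \tag{1}
$$

The following description of the plan is classical.

**Proposition 2.1** (Cuturi, 2013; Peyré & Cuturi, 2019, Chapter 4)**.** *The minimizer in (1) exists and is unique. The dual objective*

$$
\mathcal L(\alpha,\beta)=\alpha^{\mathrm T}a+\beta^{\mathrm T}b-\lambda^{-1}\sum_{i,j}e^{\lambda(\alpha_i+\beta_j-M_{ij})}
$$

*attains its maximum, and $T(M)=\mathrm e_\lambda[\alpha^*\oplus\beta^*-M]$ for every maximizer $(\alpha^*,\beta^*)$.*

Let $\mathcal N$ be the space of $n\times m$ matrices whose row sums and column sums all vanish. The difference of two plans lies in $\mathcal N$, and

$$
\langle X,u\oplus v\rangle=0\qquad\text{for all }X\in\mathcal N,\ u\in\mathbb R^n,\ v\in\mathbb R^m. \tag{2}
$$

## 3 Differentiation of the Sinkhorn Loss

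### 3.1 What Implicit Differentiation Requires

An implicit derivation writes the optimality conditions as a nonlinear system, with $n+m-1$ unknowns in the dual form or $nm+n+m-1$ in the KKT form. It computes the Jacobian of that system, proves it nonsingular, and invokes the implicit function theorem. It then solves the linearized equations and reduces the answer to the smaller matrix $D$.

Good notation can shorten the algebra, but this route must still establish that the optimizer is differentiable. We avoid that step by subtracting the optimality conditions at two different costs.

### 3.2 Comparing Two Plans

For an arbitrary $E\in\mathbb R^{n\times m}$, put

$$
H=T(M+E)-T(M),\qquad Z=\log T(M+E)-\log T(M).
$$

By Proposition 2.1, $Z+\lambda E$ has the form $u\oplus v$. Hence (2) gives

$$
\langle X,Z\rangle=-\lambda\langle X,E\rangle\qquad\text{for all }X\in\mathcal N. \tag{3}
$$

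The proof applies (3) to two matrices. Taking $X=T^*\odot(M-s_u\oplus s_v)$ produces the gradient, and the vectors $s_u,s_v$ serve only to place this matrix in $\mathcal N$. Taking $X=H$ bounds the error.

### 3.3 The Analytic Gradient

**Theorem 3.1.** *Let $M\in\mathbb R^{n\times m}$ and $T^*=T(M)=\mathrm e_\lambda[\alpha^*\oplus\beta^*-M]$. The matrix*

$$
D=\mathbf{diag}(\tilde b)-\tilde T^{*\mathrm T}\mathbf{diag}(a^{-1})\tilde T^*
$$

*is positive definite. Set $\mu_r=(M\odot T^*)\mathbf 1_m$, $\mu_c=(M\odot T^*)^{\mathrm T}\mathbf 1_n$, and*

$$
\tilde s_v=D^{-1}\big[\tilde\mu_c-\tilde T^{*\mathrm T}(a^{-1}\odot\mu_r)\big],\qquad
s_v=(\tilde s_v^{\mathrm T},0)^{\mathrm T},\qquad
s_u=a^{-1}\odot(\mu_r-\tilde T^*\tilde s_v). \tag{4}
$$

*Then $S_\lambda$ is Fréchet differentiable at $M$, with*

$$
\nabla_MS_\lambda=T^*+\lambda(s_u\oplus s_v-M)\odot T^*. \tag{5}
$$

*Moreover, with $R=M-s_u\oplus s_v$, every $E\in\mathbb R^{n\times m}$ satisfies*

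$$
\big|S_\lambda(M+E)-S_\lambda(M)-\langle\nabla_MS_\lambda,E\rangle\big|
\le\lambda\big(1+\lambda\|R\|_\infty\big)\|E\|_F^2. \tag{6}
$$

Everything up to and including (5) is Theorem 4.1 of Yin et al. (2025). The bound (6) is additional, and it takes no extra work because it is how we prove (5).

## 4 Stability Analysis

The matrix $R$ is defined through $D^{-1}$, which can be very large. For example, take $a=b=(\frac12,\frac12)^{\mathrm T}$, with zero diagonal costs and off-diagonal costs $c>0$. The off-diagonal entries of $T^*$ equal $p/2$, where $p=(1+e^{\lambda c})^{-1}$, and $D=p(1-p)<e^{-\lambda c}$. The constant in (6) does not inherit this exponential growth.

For any $C\in\mathbb R^{n\times m}$, define $R_C=C-s_u^C\oplus s_v^C$. Here $s_u^C,s_v^C$ are given by (4) with $\mu_r,\mu_c$ replaced by the row and column sums of $C\odot T^*$. The plan $T^*=T(M)$ is unchanged, so $R_M=R$. Write $\operatorname{osc}(C)=\max_{i,j}C_{ij}-\min_{i,j}C_{ij}$.

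**Proposition 4.1.** *For every $C$, we have $\|R_C\|_\infty\le\min\{n,m\}\operatorname{osc}(C)$. In particular, the constant in (6) is at most $\lambda+\lambda^2\min\{n,m\}\operatorname{osc}(M)$, whatever the marginals.*

The matrix $R_C$ is the residual of a least-squares fit with weights $T^*$. That such residuals are bounded independently of the weights is a classical phenomenon (Stewart, 1989; Ben-Tal & Teboulle, 1990). We obtain the explicit constant from the standard cycle argument for network flows.

The method also recovers the smoothness of the plan, which implicit derivations must establish first.

**Corollary 4.2.** *For all $C,E\in\mathbb R^{n\times m}$,*

$$
\big|\langle C,T(M+E)-T(M)\rangle+\lambda\langle T^*\odot R_C,E\rangle\big|
\le\lambda^2\|R_C\|_\infty\|E\|_F^2. \tag{7}
$$

*The map $M\mapsto T(M)$ is infinitely differentiable. If a real function $\ell$ is differentiable at $T^*$, then $\nabla_M\,\ell(T(M))=-\lambda T^*\odot R_C$ with $C=\nabla\ell(T^*)$.*

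The last formula is the cost gradient computed by Algorithm 1 of Eisenberger et al. (2022). The simplification therefore does not depend on the particular loss $\langle T^*,M\rangle$.

## 5 Discussion

The gradient formula follows from two facts. The matrix $T^*\odot R$ has zero marginals, and the log-ratio of two Sinkhorn plans equals $-\lambda E$ up to row and column terms. Together they give the remainder exactly. Its size is controlled by $\langle H,Z\rangle$, the symmetrized relative entropy of the two plans, so an elementary stability estimate is enough to prove differentiability.

As in the original theorem, the marginals are held fixed. This is what places $H$ in $\mathcal N$. The convergence results for L-BFGS and for coreset selection in Section 5 of Yin et al. (2025) are separate statements and are not treated here.

## Appendix

## A Proofs of theorems

### A.1 Proof of Proposition 2.1

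This is the textbook argument, included for completeness. The objective $F$ in (1) is continuous and strictly convex on the compact convex set $\Pi(a,b)$, so it has a unique minimizer $T$. If $T$ had a zero entry, then $F$ would have slope $-\infty$ at $T$ along the segment towards $ab^{\mathrm T}$. Hence all entries of $T$ are positive, and $A=\nabla F(T)=M+\lambda^{-1}\log T$ is orthogonal to $\mathcal N$.

Pairing $A$ with $(e_i-e_1)(e_j-e_m)^{\mathrm T}\in\mathcal N$, where the $e_k$ are coordinate vectors, gives $A_{ij}=A_{im}+(A_{1j}-A_{1m})$. Thus $A=\alpha^*\oplus\beta^*$ for some $\alpha^*,\beta^*$, and $T=\mathrm e_\lambda[\alpha^*\oplus\beta^*-M]$.

The concave function $\mathcal L$ has gradient $(a-P\mathbf 1_m,\ b-P^{\mathrm T}\mathbf 1_n)$, where $P=\mathrm e_\lambda[\alpha\oplus\beta-M]$. So $(\alpha^*,\beta^*)$ maximizes it. At any maximizer, $P\in\Pi(a,b)$ and $\nabla F(P)=\alpha\oplus\beta$ is orthogonal to $\mathcal N$, whence $P=T$ by convexity. $\square$

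### A.2 Proof of Theorem 3.1

Write $T=T^*$.

**Step 1: $D$ is positive definite.** For $v\in\mathbb R^m$ with $v_m=0$,

$$
\tilde v^{\mathrm T}D\tilde v=\sum_i\Big[\sum_jT_{ij}v_j^2-a_i^{-1}\Big(\sum_jT_{ij}v_j\Big)^2\Big].
$$

The $i$-th bracket is $a_i$ times the variance of $v$ under the positive probability weights $T_{ij}/a_i$. It is positive unless $v$ is constant, that is, unless $v=0$.

**Step 2: $T\odot R\in\mathcal N$.** By (4), the row sums of $T\odot R$ are $\mu_r-a\odot s_u-\tilde T\tilde s_v=0$, and its first $m-1$ column sums are

$$
\tilde\mu_c-\tilde T^{\mathrm T}s_u-\tilde b\odot\tilde s_v
=\tilde\mu_c-\tilde T^{\mathrm T}(a^{-1}\odot\mu_r)-D\tilde s_v=0.
$$

The last column sum vanishes because the sum of all entries does.

**Step 3: the exact remainder.** Fix $E$, take $H$ and $Z$ from Section 3.2, and put $J=\langle H,Z\rangle$. Let $G=T-\lambda T\odot R$, the right side of (5). Since $H\in\mathcal N$, (2) gives $\langle H,M\rangle=\langle H,R\rangle$. Applying (3) to $T\odot R$ and to $H$, we obtain

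$$
\begin{aligned}
S_\lambda(M+E)-S_\lambda(M)-\langle G,E\rangle
&=\langle H,M\rangle+\lambda\langle T\odot R,E\rangle+\langle H,E\rangle\\
&=\langle R,\,H-T\odot Z\rangle-\lambda^{-1}J.
\end{aligned} \tag{8}
$$

**Step 4: the remainder is quadratic.** By the mean value theorem for the logarithm, $H_{ij}=\xi_{ij}Z_{ij}$ for some $\xi_{ij}$ between $T_{ij}$ and $T_{ij}+H_{ij}$. Thus $0<\xi_{ij}\le1$ and $|\xi_{ij}-T_{ij}|\le|H_{ij}|$, which give respectively

$$
H_{ij}^2\le H_{ij}Z_{ij},\qquad |H_{ij}-T_{ij}Z_{ij}|\le H_{ij}Z_{ij}. \tag{9}
$$

The first inequality sums to $\|H\|_F^2\le J$. By (3) and Cauchy–Schwarz,

$$
J=-\lambda\langle H,E\rangle\le\lambda\sqrt J\,\|E\|_F,
\qquad\text{so}\qquad J\le\lambda^2\|E\|_F^2. \tag{10}
$$

By the second inequality in (9), the absolute value of (8) is at most

$$
\big(\|R\|_\infty+\lambda^{-1}\big)J\le\lambda\big(1+\lambda\|R\|_\infty\big)\|E\|_F^2.
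$$

Neither $R$ nor $G$ depends on $E$. Hence $S_\lambda$ is Fréchet differentiable at $M$ with gradient $G$, and (5) and (6) hold. $\square$

### A.3 Proof of Proposition 4.1

Step 2 above, with $C$ in place of $M$ and $T=T^*$ unchanged, shows that $X=T\odot R_C\in\mathcal N$. Form a directed graph whose vertices are the rows and columns. Draw an arc from row $i$ to column $j$ if $X_{ij}>0$, and the reverse arc if $X_{ij}<0$. Give that arc weight $|X_{ij}|$. Since $X\in\mathcal N$, the incoming and outgoing weights agree at every vertex.

Fix an arc, and let $U$ be the set of vertices reachable from its head, including the head itself. No arc leaves $U$, so by conservation of weight none enters $U$. The tail therefore lies in $U$, and the arc lies on a simple directed cycle $\Gamma$.

This cycle passes through $k\le\min\{n,m\}$ rows and equally many columns. Each of them meets one positive and one negative entry of $R_C$ along $\Gamma$. Let $\Gamma_+$ and $\Gamma_-$ be the positions of the positive and negative entries. The terms of $s_u^C\oplus s_v^C$ cancel in the signed sum, so

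$$
\sum_{(i,j)\in\Gamma}|(R_C)_{ij}|
=\sum_{(i,j)\in\Gamma_+}C_{ij}-\sum_{(i,j)\in\Gamma_-}C_{ij}
\le k\operatorname{osc}(C).
$$

Every nonzero entry of $R_C$ corresponds to an arc, and the claim follows. $\square$

### A.4 Proof of Corollary 4.2

Write $T=T^*$. Since $H$ and $T\odot R_C$ lie in $\mathcal N$, equations (2) and (3) give

$$
\langle C,H\rangle+\lambda\langle T\odot R_C,E\rangle=\langle R_C,\,H-T\odot Z\rangle.
$$

Now (9) and (10) yield (7). Letting $C$ range over the coordinate matrices shows that $M\mapsto T(M)$ is Fréchet differentiable, and the chain rule gives the formula for $\ell$.

By (4) and (7), each partial derivative of the plan is a polynomial in the entries of $T(M)$ divided by $\det D$, which is itself such a polynomial and is positive. Hence, if the plan is of class $C^k$ for some $k\ge0$, it is of class $C^{k+1}$. It is continuous, so induction completes the proof. $\square$
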